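# Exact Identification of Group Additive Structure under Unknown Markov Dependence: The Sharp Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A group additive model writes a regression function as a sum of functions of disjoint groups of predictors. Pan and Zhu showed that the intrinsic grouping can be identified consistently when the number $p$ of predictors is fixed. We let $p$ grow and determine the required sample size $n^*$, including its leading constant. The predictors may form any bounded-degree Markov random field with smooth conditional densities bounded above and below. Neither the field nor its graph is known, and correlations need not decay. With $(1+\delta)n^*$ observations the structure is identified exactly. With $(1-\delta)n^*$, no method is guaranteed to find a positive fraction of the groups, whichever field generates the predictors. For the Laplace kernel and groups of size at most $k$, $n^*\sim\frac{2(k-1)}{k+1}\,p\log p/\log\log p$. We also show that polynomially many convex programs identify the structure from $O(p\log p)$ observations.

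## 1 Introduction

Nonparametric regression of a response $Y$ on many predictors $X=(X_1,\dots,X_p)$ is feasible only when $f(X)=\mathbb E[Y\mid X]$ has some structure. Additivity is the usual choice, but it rules out interactions. The group additive model permits them inside the groups of a partition $G$ of $\{1,\dots,p\}$:
$$f(X)=\sum_{u\in G}f_u(X_u).$$
Pan and Zhu [8] called the finest such partition the *intrinsic group additive structure* $G^*$. They estimated it by kernel ridge regression with the structural penalty $\mathcal C(G)=\sum_{u\in G}\alpha^{|u|}$. Their main theorem states that $P(\hat G=G^*)\to1$ for fixed $p$ and a suitable penalty level.

That theorem leaves two questions open. First, how many observations are needed when $p$ is large? Second, can the search over all partitions be avoided? The stepwise alternative in [8] has no guarantee.

For the first question, suppose groups have at most $k$ variables. Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of the $k$-variate kernel under Lebesgue measure, and put
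$$M=\min\{m:\theta_1\cdots\theta_m\le p^{-2(k-1)}\},\qquad n^*=pM/k.\tag{1}$$
We prove that $n^*$ is a sharp threshold for exact identification. It is the same for every design in a large class of dependent designs, known or unknown. It is also of smaller order than $p\log p$, the order of the logarithm of the number of structures.

For the second question, we give a convex procedure that turns a nearly correct structure into the exact one. With $O(p\log p)$ observations it needs no starting structure.

Several earlier results are related. Bogdanov and Wang [2] learn variable partitions, and Tyagi and Vybíral [11] learn interaction sets, from queries chosen by the learner. Wahl [12] selects $s$ univariate components of smoothness $\beta$ under random design. His result uses angle conditions between additive subspaces and a sample size exceeding $s^{1+1/(2\beta)}$. More recent work treats consistent selection of higher-order components [9] and minimax additive estimation under unknown dependent designs [5]. The closest sharp threshold is that of Reeves, Xu and Zadik [10], for approximate recovery of a binary vector in linear regression with independent Gaussian predictors. We borrow their comparison of entropy with information per observation. Here the components are unknown functions, the design is dependent, and recovery is exact. We know of no earlier result giving even the order of the sample size for this problem.

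Section 2 describes the model and the method. Section 3 states the theorems, Section 4 evaluates $n^*$ for standard kernels, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Method

### 2.1 Group Additive Structures and Designs

We observe independent copies $(x_i,y_i)$ of $(X,Y)$, where $Y=f(X)+\epsilon$ and $X\in[0,1]^p$. The error is independent of $X$, with mean zero and variance at most $\sigma^2$.

Fix $k\ge2$, and let $\mathcal G_k$ be the set of partitions with groups of size at most $k$. For each $\ell\le k$ fix a kernel $K_\ell$ on $[0,1]^\ell$. A group $u$ has kernel $K_u=K_{|u|}$, acting on its variables in increasing order. Its reproducing kernel Hilbert space (RKHS) is $\mathcal H_u$, with norm $\|\cdot\|$.

**Definition 1.** *Given $R,\Delta>0$, a function $f=\sum_{u\in G^*}f_u$ with $G^*\in\mathcal G_k$ is **admissible** if every $\|f_u\|\le R$ and the following holds. For each split of a group $u\in G^*$ into nonempty parts $u_1,u_2$, the Lebesgue $L^2$ distance from $f_u$ to the functions $g_1(x_{u_1})+g_2(x_{u_2})$ is at least $\Delta$.*

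We assume that $X$ has a positive density $q$, and use two conditions on it. Put $w=k(d+1)$.

- **(D1)** For some graph of maximum degree at most $d$, each conditional density $q(x_l\mid x_{-l})$ depends only on $x_l$ and its neighbors, and lies in $[1/b,b]$.
- **(D2)** These conditional densities have continuous partial derivatives up to order $w+1$, bounded by $b$.

The constant $b$ is arbitrary. Strongly coupled fields are therefore allowed, and we do not assume $\operatorname{Var}f(X)=O(p)$.

The kernels and the numbers $k,d,b,R,\Delta,\sigma$, $\alpha>2$ and $\delta\in(0,1)$ are fixed. Constants $c,C>0$ depend only on them, and limits are uniform over admissible functions, designs and error laws.

Let $r(G,G')$ be the number of variables whose groups in $G$ and $G'$ differ. Say that $G$ *cuts* $u\in G^*$ if no group of $G$ contains $u$, and let $j(G)$ be the number of groups cut. Write $\Lambda=(1-1/k)\,p\log p$.

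**Proposition 1.** *(i) If $G\in\mathcal G_k$ and $\mathcal C(G)\le\mathcal C(G^*)$, then $r(G,G^*)\le Cj(G)$. (ii) For any $G'$ and $a\in[0,1]$, at most $4^pe^{a\Lambda}$ structures $G\in\mathcal G_k$ have $r(G,G')\le ap$.*

The next result shows that each cut adds randomness that no choice of components can remove.

**Proposition 2.** *Assume (D1) and condition (K1) below. There is a constant $A>0$ such that, for every $G\in\mathcal G_k$, every measurable $g=\sum_{u\in G}g_u$ and every real $\omega$,*
$$\big|\mathbb Ee^{\mathrm i\omega(f-g)(X)}\big|\le\exp\big(-c\,j(G)\min\{\omega^2,|\omega|^{-A}\}\big).$$

### 2.2 Kernel Method with a Given Structure

Let $\theta^{(\ell)}_m$ be the eigenvalues of $K_\ell$ under Lebesgue measure, so that $\theta_m=\theta_m^{(k)}$. Put $\mathcal D_\ell(\lambda)=\sum_m\log(1+\theta_m^{(\ell)}/\lambda)$. The following conditions are assumed throughout. Section 4 verifies them for the Gaussian, Laplace and Matérn kernels.

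- **(K1)** Each $K_\ell$ is Hölder continuous, and $K_\ell(x,x)\le1$.
- **(K2)** All $\theta_m>0$. As $m\to\infty$, $\theta_{m+1}=\theta_m^{1+o(1)}$, $\log(1/\theta_m)=o(m)$, and $\sum_{i>m}\theta_i\le m\,\theta_m^{1-o(1)}$.
- **(K3)** For $\ell<k$, $\mathcal D_\ell(\lambda)=o(\mathcal D_k(\lambda))$ as $\lambda\to0$.

Set $t=\log(1/\theta_M)$, $\eta=\delta/10$ and $\lambda=\theta_M^{1-\eta}$. As in [8], the fit of a structure is
$$\hat{\mathcal R}_G=\min_{g_u\in\mathcal H_u}\Big\{\frac1n\sum_{i=1}^n\Big(y_i-\sum_{u\in G}g_u(x_i)\Big)^2+\lambda\sum_{u\in G}\|g_u\|^2\Big\}.$$
Let $\mathbf K_G$ be the Gram matrix of $K_G=\sum_{u\in G}K_u$.

**Proposition 3.** *As $p\to\infty$,*
$$M,t\to\infty,\qquad M+t=o(\log p),\qquad \log p=o(M^2),\qquad 2(k-1)\log p\le Mt.\tag{2}$$
*Under (D1), if $n\ge p$, then with probability tending to one*
$$\max_{G\in\mathcal G_k}\log\det\big(I+\mathbf K_G/(n\lambda)\big)\le(1+o(1))\,n^*t-2\Lambda.\tag{3}$$

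### 2.3 Identification of the Unknown Structure

#### 2.3.1 A Pilot Structure

We use the criterion of [8] in constrained form.

**Algorithm 1 (Pilot).** Return a minimizer $\hat G_0$ of $\mathcal C(G)$ over the $G\in\mathcal G_k$ with $\hat{\mathcal R}_G\le t\lambda p$. If there are none, return any structure in $\mathcal G_k$.

#### 2.3.2 Interaction Scores

Let $|u|\le k$, and let $\mathbf m\in\{0,\dots,J\}^u$ have at least two nonzero entries. Define
$$\phi(x_u)=\prod_{l\in u}\cos(\pi m_lx_l),\qquad Lg(x)=\int\phi(z)\,g(z,x_{-u})\,dz,\qquad T_{u,\mathbf m}=\mathbb E\,Lf(X).$$

**Proposition 4.** *There are constants $J$ and $\kappa>0$ with the following properties. If the support of $\mathbf m$ lies in no group of $G^*$, then $T_{u,\mathbf m}=0$. For each split of a group $u\in G^*$, some $\mathbf m$ whose support meets both parts has $|T_{u,\mathbf m}|\ge\kappa$.*

The weight $\psi=\phi(x_u)/q(x_u\mid x_{-u})$ satisfies
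$$\mathbb E[\psi g]=\mathbb E[Lg]\quad\text{for all bounded }g.\tag{4}$$
We estimate $\psi$ by balancing this identity, and use it to correct a preliminary fit. This idea comes from augmented minimax and Riesz representer estimation [3, 6].

The difficulty here is that the residuals may have size nearly $\sqrt n$, so a nonparametric $L^2$ rate for $\psi$ is too slow. We clip the residuals and show that a weak-norm bound on the error in $\psi$ is enough.

For a set $S$ of at most $2w$ variables, the Sobolev space of order $w+1$ on $[0,1]^S$ is an RKHS. We give it the equivalent norm of a Matérn kernel. Let $\mathcal B_\ell$ be the union of the unit balls of these spaces over $|S|\le\ell$. Under (D1) and (D2), Lemma 1 in the Appendix gives a constant $B_0$ with $\psi\in B_0\mathcal B_w$ for all $(u,\mathbf m)$.

### 2.4 Estimation

**Algorithm 2 (Convex refinement).** The input is a structure $G_0$, a radius $r_0$, and two batches of $n$ observations. Put $\tau=c_0\sqrt{n/\log n}$ for a small constant $c_0$, and let $\chi$ denote clipping to $[-\tau,\tau]$.

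1. On the first batch, let $\hat f$ minimize $\sum_i|y_i-g(x_i)|$ over the convex set
$$\mathcal F=\Big\{g=\sum_{|u|\le k}g_u:\ \sum_{u\ni l}\|g_u\|\le R\text{ for every }l,\ \ \sum_{u\notin G_0}\|g_u\|\le Rr_0\Big\}.$$
2. Let $P_n$ be the average over the second batch. For each $(u,\mathbf m)$ compute
$$\hat\psi\in\arg\min_{\psi'\in B_0\mathcal B_w}\ \sup_{g\in\mathcal B_{2w}}|P_n(\psi'g-Lg)|,\qquad \hat T_{u,\mathbf m}=P_n\big[L\hat f+\hat\psi\,\chi(Y-\hat f)\big].$$
3. Whenever $|\hat T_{u,\mathbf m}|>\kappa/2$, join the variables in the support of $\mathbf m$. Return the connected components.

Once the variables on which $\psi'$ depends are chosen, step 2 is convex. By the representer theorem, the algorithm consists of polynomially many second-order cone programs of size polynomial in $n$ and $p$. Their coefficients are formed from kernel values and integrals of bounded dimension.

## 3 Theory

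The pilot is almost correct just above the threshold. This needs no smoothness of the design.

**Theorem 1.** *Assume (D1). If $p\to\infty$ and $n\ge(1+\delta/2)n^*$, then $P\big(r(\hat G_0,G^*)\le p/t^2\big)\to1$.*

The refinement removes all remaining errors.

**Theorem 2.** *Assume (D1) and (D2). There are constants $c_0,C_0$ with the following property. If $G_0\in\mathcal G_k$ is nonrandom, $r(G_0,G^*)\le r_0$, and*
$$n\ge C_0\big(p\sqrt{\log n}+r_0\log n\big),\tag{5}$$
*then Algorithm 2 returns $G^*$ with probability tending to one as $n\to\infty$, uniformly in $p$.*

A converse requires that groups of size $k$ can occur with some slack. Call $(R,\Delta)$ *nondegenerate* if some $k$-variate $f_0$ meets both requirements of Definition 1 with strict inequalities.

**Theorem 3.** *Let $(R,\Delta)$ be nondegenerate and $\epsilon\sim N(0,\sigma^2)$ with $\sigma>0$. Take any sequence of designs satisfying (D1), known to the statistician. Suppose $p\to\infty$ and $n\le(1-\delta)n^*$. Then for every estimator $\hat G$ there is an admissible $f$, with $\lfloor p/k\rfloor$ groups of size $k$, for which the expected number of correctly identified groups is $o(p)$.*

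Together these give the main result.

**Theorem 4.** *Assume (D1) and (D2).*

1. *If $p\to\infty$ and $n\ge(1+\delta)n^*$, then Algorithms 1 and 2, run on disjoint parts of the sample, give $P(\hat G=G^*)\to1$. The convergence is uniform over admissible functions and designs. The procedure uses neither the design nor its graph.*
2. *The threshold is sharp for every design. Under the conditions of Theorem 3, $\inf_fP(\hat G=G^*)\to0$ for every estimator.*
3. *If $n\to\infty$ and $n\ge Cp\log p$, then Algorithm 2 alone, with $r_0=p$, gives $P(\hat G=G^*)\to1$. Here $p$ may be fixed or growing.*

## 4 Examples

**Proposition 5.** *Conditions (K1)–(K3) hold for the following kernels at any fixed bandwidth. For the Matérn kernel of index $\nu>0$,*
$$n^*\sim\frac{2(k-1)}{2\nu+k}\cdot\frac{p\log p}{\log\log p}.$$
*The Laplace kernel is the case $\nu=1/2$. For the Gaussian kernel,*
$$n^*\sim\frac pk\left(\frac{2(k-1)(k+1)^2}{k\,(k!)^{1/k}}\cdot\frac{\log p}{\log\log p}\right)^{k/(k+1)}.$$

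For Matérn kernels, the convex procedure is thus within a factor $O(\log\log p)$ of the optimal sample size. The threshold does not depend on $\sigma,R,\Delta,b$ or $d$, although these affect how large $p$ must be.

## 5 Discussion

Unknown Markov dependence has no first-order effect on the sample size needed to identify the intrinsic structure.

The result has limits. Our estimator differs from the penalized estimator of [8] and uses the constants of the model class. We also impose design conditions that the fixed-dimensional theorem of [8] does not state.

Two questions remain. The pilot is an exhaustive search, and we do not know whether $n^*$ can be reached in polynomial time. Condition (D2) is used only to pass from almost exact to exact identification, and we do not know whether it can be dropped.

## References

[1] M. Š. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sbornik*, 1967.

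[2] A. Bogdanov and B. Wang. Learning and testing variable partitions. arXiv:2003.12990.

[3] V. Chernozhukov, W. Newey, R. Singh and V. Syrgkanis. Adversarial estimation of Riesz representers. arXiv:2101.00009.

[4] K. Costello, T. Tao and V. Vu. Random symmetric matrices are almost surely nonsingular. *Duke Math. J.*, 2006.

[5] B. Ferrere, F. Gamboa and J.-M. Loubes. Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

[6] D. Hirshberg and S. Wager. Augmented minimax linear estimation. *Ann. Statist.*, 2021.

[7] C. Micchelli and G. Wahba. Design problems for optimal surface interpolation. In *Approximation Theory and Applications*, 1981.

[8] C. Pan and M. Zhu. Group additive structure identification for kernel nonparametric regression. *NeurIPS*, 2017.

[9] S. Park, K. Kim and Y. Kim. SCAN: Neural additive networks for scalable high-order component selection and estimation. arXiv:2611.30452.

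[10] G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

[11] H. Tyagi and J. Vybíral. Learning general sparse additive models from point queries in high dimensions. arXiv:1801.08499.

[12] M. Wahl. Variable selection in high-dimensional additive models based on norms of projections. arXiv:1406.0052.

[13] M. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

[14] F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. *Theoret. Comput. Sci.*, 2013.

## Appendix: Proofs

We use symmetrization, contraction, Dudley's entropy bound and McDiarmid's inequality in their standard forms [13]. Lemmas 1 and 2 are stated and proved at the end.

### Proof of Proposition 1

(i) Write $r=r(G,G^*)$ and $j=j(G)$. Let $G'$ be the common refinement of $G$ and $G^*$. Then $\mathcal C(G')\ge\mathcal C(G^*)-\alpha^kj$.

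There are at least $r/k$ groups in $G\setminus G^*$. Those that belong to $G'$ are pieces of cut groups, so they number at most $kj$. Each of the others is a union of two or more groups of $G'$. Merging groups of sizes $\ell,\ell'$ raises the complexity by $(\alpha^\ell-1)(\alpha^{\ell'}-1)-1\ge\alpha(\alpha-2)$. Hence
$$0\ge\mathcal C(G)-\mathcal C(G^*)\ge\alpha(\alpha-2)(r/k-kj)-\alpha^kj.$$

(ii) Choose the variables whose groups differ, and then the smallest element of each new group. This can be done in at most $4^p$ ways. At most $(1-1/k)ap$ of the chosen variables remain, and each has at most $p$ groups to join. ∎

### Proof of Proposition 2

Put $\rho=\min\{\omega^2,|\omega|^{-A}\}$, with $A$ chosen below.

*One cut group.* Let $u$ be cut. Split it into its intersection with one group of $G$ and the remainder, with coordinates $a$ and $z$. When $x_{-u}$ is fixed, $h=f-g$ has the form $f_u(a,z)-g_1(a)-g_2(z)$. Consider the four-point difference, also used in [2],
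$$Q=f_u(a,z)-f_u(a',z)-f_u(a,z')+f_u(a',z').$$
Two applications of Cauchy–Schwarz, as in decoupling arguments [4], eliminate $g_1$ and $g_2$:
$$\Big|\int e^{\mathrm i\omega h}\,dx_u\Big|^4\le\int\cos(\omega Q)\,da\,da'\,dz\,dz'.$$

The function $Q$ vanishes when $a=a'$, and $\max|Q|\ge\Delta$ by admissibility. So $|Q|$ equals $\min(\Delta,1)/\max(1,|\omega|)$ at some point. By (K1), $Q$ is Hölder with uniform constants. It therefore stays within a factor 2 of that value on a set of volume at least $c\max(1,|\omega|)^{-A}$, for a suitable $A$. On this set $1-\cos(\omega Q)\ge c\min(\omega^2,1)$. Thus $|\int e^{\mathrm i\omega h}dx_u|\le1-c\rho$.

By Lemma 1, the conditional law of $X_u$ is a mixture giving weight $b^{-2k}$ to the uniform law. Hence $|\mathbb E[e^{\mathrm i\omega h}\mid X_{-u}]|\le1-c\rho$.

*Many cut groups.* Say that two cut groups conflict if a group of $G$ meets both or an edge of the design graph joins them. Each has fewer than $k(k+d)$ conflicts. We can therefore select at least $j(G)/(k(k+d))$ cut groups with no conflict among them.

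Given all other variables, the selected groups are independent by Lemma 1, and $h$ is a sum of one function of each. The conditional characteristic function factorizes, and each factor has modulus at most $1-c\rho$. ∎

### Proof of Proposition 3

The numbers $a_m=\log(1/\theta_m)$ are nonnegative and increase to infinity. By (1),
$$\sum_{m<M}a_m<2(k-1)\log p\le\sum_{m\le M}a_m\le Mt.\tag{6}$$
This gives $M,t\to\infty$ and $M=o(\log p)$. Since $a_{m+1}/a_m\to1$, we have $t=o(\sum_{m<M}a_m)=o(\log p)$. Since $t=o(M)$, we have $\log p=o(M^2)$. This proves (2), and shows that $\lambda=p^{-o(1)}$.

Let $\mathbf K_u$ be the Gram matrix of $K_u$, and $\hat\Sigma_u$ the empirical second-moment operator on $\mathcal H_u$. Put
$$Z_u=\log\det(I+\mathbf K_u/(n\lambda))=\log\det(I+\hat\Sigma_u/\lambda).$$
Concavity and the density bound of Lemma 1 give $\mathbb EZ_u\le\mathcal D_{|u|}(\lambda b^{-2k})$. By (K2) and $\lambda\ge\theta_M$,
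$$\mathcal D_k(\lambda b^{-2k})\le\sum_{m\le M}\log\frac{C\theta_m}{\theta_M}+CM\theta_M^{\eta-o(1)}\le Mt-2(k-1)\log p+O(M).$$
For $|u|<k$, (K3) then gives $\mathbb EZ_u=o(Mt)$.

Changing one observation changes $Z_u$ by at most $1/(n\lambda)$. So $P(Z_u>\mathbb EZ_u+1)\le e^{-2n\lambda^2}$. There are at most $kp^k$ groups, and $Mt-2(k-1)\log p\ge0$. With probability tending to one, every $u$ therefore satisfies
$$Z_u\le\frac{|u|}k\big[Mt-2(k-1)\log p+o(Mt)\big].$$
Sum over $u\in G$, using $\det(I+U+V)\le\det(I+U)\det(I+V)$ for positive semidefinite $U,V$. ∎

### Proof of Proposition 4

Suppose no true group contains the support of $\mathbf m$. Then each component of $f$ omits some variable $l$ with $m_l\ne0$, and integrating over that variable gives zero. So $Lf=0$.

If $u\in G^*$, then $Lf=\int\phi f_u$. The ball of radius $R$ in $\mathcal H_u$ is precompact in $L^2$. Hence, for some constant $J$, the terms of the cosine expansion of $f_u$ with an index above $J$ have total norm at most $\Delta/2$.

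The distance in Definition 1 is the norm of the terms whose support meets both parts of the split. Those with all indices at most $J$ have norm at least $\Delta/2$, and there are boundedly many of them. ∎

### Proof of Theorem 1

Put $B=t\lambda p=p^{1-o(1)}$. We have $\hat{\mathcal R}_{G^*}\le n^{-1}\sum_i\epsilon_i^2+\lambda pR^2$. So $G^*$ is feasible with probability tending to one.

Fix $G$ with $j=j(G)\ge pe^{-\eta t}$. Let $g$ be a centered Gaussian process with covariance $BK_G/(n\lambda)$, independent of the data. By (K1), it is a sum of continuous processes indexed by the groups of $G$. The ridge identity $n\hat{\mathcal R}_G=y^\top(I+\mathbf K_G/(n\lambda))^{-1}y$ (see [14]) and Gaussian integration give
$$\mathbb E_g\exp\Big(-\frac1{2B}\sum_i(y_i-g(x_i))^2\Big)=\det\Big(I+\frac{\mathbf K_G}{n\lambda}\Big)^{-1/2}e^{-n\hat{\mathcal R}_G/(2B)}.\tag{7}$$

Write $e^{-v^2/(2B)}=\mathbb Ee^{\mathrm i\xi v/\sqrt B}$ with $\xi\sim N(0,1)$. For every fixed $g$, Proposition 2 yields
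$$\mathbb Ee^{-(Y-g(X))^2/(2B)}\le\mathbb Ee^{-cj\xi^2/B}+P(|\xi|>\sqrt B)\le C\sqrt{B/j}.$$
By Fubini's theorem, the expectation of (7) is at most $(C\sqrt{B/j})^n$. Also $B/j\le te^{-(1-2\eta)t}$.

Let $\mathcal E$ be the event (3). Markov's inequality gives
$$P(\hat{\mathcal R}_G\le B,\ \mathcal E)\le\exp\Big(-\Lambda+\frac t2\big[(1+o(1))n^*-(1-2\eta-o(1))n\big]\Big).$$
There are at most $4^pe^\Lambda$ structures, and $(1-2\eta)(1+\delta/2)\ge1+\delta/5$. The sum of these probabilities therefore tends to zero.

With probability tending to one, then, $j(\hat G_0)<pe^{-\eta t}$ and $\mathcal C(\hat G_0)\le\mathcal C(G^*)$. Proposition 1(i) gives $r(\hat G_0,G^*)\le Cpe^{-\eta t}\le p/t^2$. ∎

### Proof of Theorem 2

Put $\zeta=\sqrt{\log n/n}$, so that $\tau\zeta=c_0$. By (5) we may assume $n\ge p$. The constants $C$ below do not depend on $c_0$ or $C_0$. In expectations over a new pair $(X,Y)$, estimated functions are held fixed.

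*Step 1: the preliminary fit.* We have $f\in\mathcal F$, since at most $r_0$ true groups are missing from $G_0$. For independent random signs $s_i$, let $Z_u=\|n^{-1}\sum_is_iK_u(x_i,\cdot)\|$. Then $\mathbb EZ_u\le n^{-1/2}$, and McDiarmid's inequality gives $\mathbb E\max_uZ_u\le C\zeta$. The Rademacher complexity of $\mathcal F$ is at most
$$R\sum_{u\in G_0}\mathbb EZ_u+Rr_0\,\mathbb E\max_uZ_u\le C(p/\sqrt n+r_0\zeta)\le\frac{C\tau}{c_0C_0}.$$

The loss $\min\{|y-g(x)|/\tau,1\}$ is bounded and $1/\tau$-Lipschitz in $g(x)$. Its empirical mean at $\hat f$ is at most $\sum_i|\epsilon_i|/(n\tau)=o_P(1)$. Apply symmetrization, contraction and McDiarmid's inequality. With probability tending to one,
$$\pi_0:=P\big(|Y-\hat f(X)|>\tau/2\big)\le C/(c_0C_0)+o(1).\tag{8}$$

Condition on the first batch and put $h=f-\hat f$. By the definition of $\mathcal F$, the components of $f$ and $\hat f$ that meet a set $S$ have total supremum norm at most $2|S|R$. Since $\int\phi=0$, we also have $|L\hat f|\le kR$.

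*Step 2: uniform deviations.* The unit ball of the Sobolev space of order $\beta>\ell/2$ on $[0,1]^\ell$ has supremum-norm metric entropy $O(\varepsilon^{-\ell/\beta})$ [1]. Consider the functions
$$\psi'g-Lg,\qquad L\hat f,\qquad \psi'\chi(Y-\hat f)/\tau,$$
over all $(u,\mathbf m)$, $\psi'\in B_0\mathcal B_w$ and $g\in\mathcal B_{2w}$. They are uniformly bounded, and their entropy is at most $C(\log p+\varepsilon^{-2w/(w+1)})$.

The exponent $2w/(w+1)$ is below 2. By Dudley's bound and McDiarmid's inequality, with probability tending to one, all their empirical means are within $C\zeta$ of their expectations. Work on this event.

The true weight $\psi$ is a candidate in step 2 of the algorithm. By (4) and the minimality of $\hat\psi$,
$$\sup_{g\in\mathcal B_{2w}}\big|\mathbb E[(\hat\psi-\psi)g]\big|\le C\zeta.\tag{9}$$
Since $\hat\psi-\psi\in C\mathcal B_{2w}$, this also gives $\mathbb E(\hat\psi-\psi)^2\le C\zeta$.

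*Step 3: the effect of estimating the weight.* The function $\hat\psi-\psi$ depends on a set $S$ of at most $2w$ variables. Obtain $h^\circ$ from $h$ by deleting all components that meet $S$. Then $|h-h^\circ|\le4wR$, so
$$\mathbb E[(\hat\psi-\psi)\chi(h+\epsilon)]=\mathbb E[(\hat\psi-\psi)F(X_S)]+O(\sqrt\zeta),$$
where $F(x_S)=\mathbb E[\chi(h^\circ+\epsilon)\mid X_S=x_S]$. Because $h^\circ$ depends only on $X_{-S}$,
$$F(x_S)=\frac{\mathbb E\big[\chi(h^\circ(X_{-S})+\epsilon)\,q(x_S\mid X_{-S})\big]}{\mathbb E\,q(x_S\mid X_{-S})}.$$
Here $x_S$ enters only through the conditional density. By Lemma 1, the derivatives of $F$ up to order $w+1$ are at most $C\tau$. So $F\in C\tau\mathcal B_{2w}$, and (9) gives
$$\big|\mathbb E[(\hat\psi-\psi)\chi(h+\epsilon)]\big|\le C(\tau\zeta+\sqrt\zeta).$$

*Step 4: the effect of clipping.* By (4), $\mathbb E[\psi\chi(h+\epsilon)]=\mathbb E[L\{\chi(h+\epsilon)\}]$, where $L$ acts with $\epsilon$ fixed. Varying $x_u$ changes $h$ by at most $4kR$, which is below $\tau/2$ for large $n$.

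If $|h(X)+\epsilon|\le\tau/2$, no clipping occurs in the integral, and $L\{\chi(h+\epsilon)\}=Lh$. In all cases both quantities are at most $4kR$ in absolute value, because $\int\phi=0$. Hence
$$\big|\mathbb E[\psi\chi(h+\epsilon)]-\mathbb ELh\big|\le8kR\,\pi_0.$$

Since $L\hat f+Lh=Lf$, Steps 2–4 and (8) give
$$\max_{u,\mathbf m}|\hat T_{u,\mathbf m}-T_{u,\mathbf m}|\le C\big(c_0+1/(c_0C_0)\big)+o(1).$$
Choose $c_0$ small and then $C_0$ large, so that this is eventually below $\kappa/2$. By Proposition 4, every link then lies inside a true group, and every split of a true group is crossed by a link. The connected components are the groups of $G^*$. ∎

### Proof of Theorem 3

*Step 1: a prior.* Put $s=\lfloor p/k\rfloor$. Let $\mathcal S$ consist of the partitions of the first $ks$ variables into groups of size $k$. The other variables are singletons with zero components. Stirling's formula gives $\log|\mathcal S|=\Lambda+O(p)$.

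Let $e_1,\dots,e_M$ be the leading eigenfunctions of $K_k$, orthonormal in its RKHS. Then $\sum_me_m(x)^2\le1$. Draw $G^*$ uniformly from $\mathcal S$, and for its groups of size $k$ set
$$f_u=f_0+\sum_{m\le M}\beta_{um}e_m,\qquad\beta_{um}\ \text{independent } N(0,a^2),\qquad a^2=c/\log p.$$
Recall that $M=o(\log p)$. For small $c$, a chi-square tail bound and a union bound show that all perturbations are within the slack of $f_0$ with probability tending to one. On that event $f$ is admissible.

Let $\ell_G$ be the density of $y$ given the predictors and $G^*=G$, with $\beta$ integrated out. Let $\ell_0$ be the density of independent $N(\bar f(x_i),p)$ variables, where $\bar f$ is the prior mean of $f$.

For fixed $x$, exchanging two variables between groups changes $\sum_uf_0(x_u)$ by at most $4R$. The martingale that exposes a random permutation one entry at a time bounds the prior variance of this sum by $Cp$. Hence $\mathbb E(y_i-\bar f(x_i))^2\le Cp$, and
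$$\ell_0=(2\pi p)^{-n/2}e^{-O_P(n)}.\tag{10}$$
Note that $n\le n^*=o(p\log p)$.

*Step 2: the likelihood of the true structure.* Condition on $G^*$, and let $z_i=(e_m(x_{i,u}))_{u,m}$. Given the predictors, $y$ is Gaussian. Therefore
$$\ell_{G^*}\le\prod_i(2\pi v_i)^{-1/2},\qquad v_i=\sigma^2+z_i^\top V_iz_i,$$
where $V_i$ is the posterior covariance of $\beta$ after $i-1$ observations. It depends only on $x_1,\dots,x_{i-1}$. It satisfies $0\preceq V_i\preceq a^2I$ and $\operatorname{rank}(a^2I-V_i)<i$.

Let $\Gamma$ be the covariance matrix of $(e_m)_{m\le M}$ under Lebesgue measure. It equals $\operatorname{diag}(\theta_m)$ minus a matrix of rank at most one. Its $l$-th eigenvalue is thus at least $\theta_{l+1}$ for $l<M$.

Put $N=\lfloor\delta M/4\rfloor$ and $m_i=\lceil i/s\rceil+N+1$. For large $p$, every $i\le n$ has $m_i\le(1-\delta/2)(M-1)$. Put $\Sigma=I_s\otimes\Gamma$. The matrix $\Sigma^{1/2}V_i\Sigma^{1/2}$ is positive semidefinite and differs from $a^2\Sigma$ by a matrix of rank below $i$. Eigenvalue interlacing, as in [7], gives
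$$\sum_u\operatorname{tr}\big((V_i)_{uu}\Gamma\big)=\operatorname{tr}(V_i\Sigma)\ge a^2sN\theta_{m_i}.\tag{11}$$

Color the true groups with $kd+1$ colors so that groups of one color are nonadjacent. Given the earlier predictors, choose a color carrying at least a fraction $1/(kd+1)$ of the sum in (11). Condition also on all coordinates of $x_i$ outside the groups of that color.

By Lemma 1, the blocks of $z_i$ are now independent, and those of the chosen color have covariance at least $b^{-2k}\Gamma$. The conditional mean of $z_i^\top V_iz_i$ is thus at least $ca^2sN\theta_{m_i}$. Lemma 2 and Chebyshev's inequality give, with a smaller $c$,
$$P\big(v_i<ca^2sN\theta_{m_i}\big)\le C/(sN\theta_M)=p^{-1+o(1)}.$$

With probability tending to one, at most $\sqrt p$ indices are exceptional. For those we use $v_i\ge\sigma^2$. Each value of $m_i$ occurs at most $s$ times, so
$$\sum_i\log\frac p{v_i}\le s\sum_{m\le(1-\delta/2)(M-1)}\log\frac1{\theta_m}+n\log\frac{C\log p}M+O(\sqrt p\log p).$$
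By monotonicity and (6), the first term is at most $2(1-\delta/2)\Lambda$. The others are $o(p\log p)$, since $n\le pM$ and $M=o(\log p)$. Together with (10), this shows
$$P\big(\ell_{G^*}\le e^{(1-\delta/3)\Lambda}\ell_0\big)\to1.\tag{12}$$

*Step 3: a posterior draw is far from the truth.* Let $\tilde G$ be drawn from the posterior of $G^*$. Changing measure to $\ell_0$ on the event (12) and using Proposition 1(ii),
$$P\big(r(\tilde G,G^*)\le\delta p/4\big)\le o(1)+e^{(1-\delta/3)\Lambda}\,4^pe^{\delta\Lambda/4}/|\mathcal S|\to0.$$

Next fix $\varepsilon>0$ and an admissible draw $f$. Consider $G\in\mathcal S$ with $\delta p/4<r(G,G^*)\le(1-\varepsilon)p$. Every true group missing from $G$ is cut, so $j(G)\ge\delta p/(4k)$.

Let $\varphi_\sigma$ be the error density. For any $g$ additive over $G$, Fourier inversion and Proposition 2 give
$$\mathbb E\varphi_\sigma(Y-g(X))\le\frac1{2\pi}\int e^{-cp\min\{\omega^2,|\omega|^{-A}\}}e^{-\sigma^2\omega^2/2}\,d\omega\le\frac C{\sqrt p}.$$
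For the last step, split the integral at $|\omega|=1$ and $|\omega|=\log p$. Integrating over $g$ gives $\mathbb E_f\ell_G\le(C/\sqrt p)^n$. The sum of $\ell_G$ over these structures therefore has expectation at most $4^pe^{(1-\varepsilon)\Lambda}(C/\sqrt p)^n$.

The marginal density of $y$ given the predictors is $|\mathcal S|^{-1}\sum_{G\in\mathcal S}\ell_G$. It is below $e^{-p}\ell_0$ with probability at most $e^{-p}$. By (10) and Markov's inequality, the structures under consideration have posterior mass at most $\exp(-\varepsilon\Lambda+O_P(n+p))=o_P(1)$.

Hence $r(\tilde G,G^*)>(1-\varepsilon)p$ with probability tending to one. Since $\varepsilon$ was arbitrary, $\mathbb E|\tilde G\cap G^*|=o(p)$.

*Step 4: arbitrary estimators.* Let $\pi_u$ be the posterior probability that $u\in G^*$. A partition has at most $p$ groups, so
$$\mathbb E|\hat G\cap G^*|=\mathbb E\sum_{u\in\hat G}\pi_u\le\Big(p\,\mathbb E\sum_u\pi_u^2\Big)^{1/2}=\big(p\,\mathbb E|\tilde G\cap G^*|\big)^{1/2}=o(p).$$
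Admissible functions have prior probability tending to one, so one of them satisfies the claim. ∎

### Proof of Theorem 4

For part 1, reserve two batches of size $n'=\lfloor\delta n/8\rfloor$. At least $(1+\delta/2)n^*$ observations remain for the pilot, so Theorem 1 applies. Take $r_0=p/t^2$. The left side below decreases in $n'$, and $n'\ge cpM$. By (2),
$$\frac{p\sqrt{\log n'}+r_0\log n'}{n'}\le C\Big(\frac{\sqrt{\log p}}M+\frac1t\Big)\to0.$$
So (5) holds, and Theorem 2 applies conditionally on the pilot.

Part 2 follows from Theorem 3, because $|G^*|\ge p/k$.

For part 3, halve the sample and take any $G_0\in\mathcal G_k$ with $r_0=p$. Condition (5) holds once $n\ge Cp\log p$ for a large enough $C$. ∎

### Proof of Proposition 5

Condition (K1) is immediate for both families.

The Matérn RKHS on $[0,1]^\ell$ is the Sobolev space of order $\nu+\ell/2$, so $\theta_m^{(\ell)}\asymp m^{-(2\nu+\ell)/\ell}$. This gives (K2). It also gives $\mathcal D_\ell(\lambda)\asymp\lambda^{-\ell/(2\nu+\ell)}$, and hence (K3). Now (6) reads $\frac{2\nu+k}kM\log M\sim2(k-1)\log p$, which yields the first formula.

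The univariate Gaussian kernel $e^{-\gamma(x-x')^2}$ has the orthonormal RKHS basis $\sqrt{(2\gamma)^l/l!}\;x^le^{-\gamma x^2}$, $l\ge0$. Truncating this basis gives $\theta^{(1)}_{l+1}\le\sum_{i\ge l}(2\gamma)^i/i!$. The least eigenvalue of the Hilbert matrix of order $l+1$ is $e^{-O(l)}$. The min–max principle on the first $l+1$ basis functions therefore gives $\theta^{(1)}_{l+1}\ge e^{-O(l+1)}/l!$. Thus $\log(1/\theta^{(1)}_{l+1})=l\log l+O(l+1)$.

In dimension $\ell$ the eigenvalues are products of these. A product of total degree $N$ has negative logarithm $N\log N+O(N+1)$. The number of products of degree at most $N$ is asymptotic to $N^\ell/\ell!$. Hence
$$\log(1/\theta_m^{(\ell)})\sim\ell^{-1}(\ell!\,m)^{1/\ell}\log m.$$
Since $k\ge2$, (K2) follows. Also $\mathcal D_\ell(e^{-v})\asymp v^{\ell+1}/(\log v)^\ell$, which gives (K3). Finally (6) reads
$$\frac{(k!)^{1/k}}{k+1}M^{1+1/k}\log M\sim2(k-1)\log p.$$
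Substituting $\log M\sim\frac k{k+1}\log\log p$ gives the second formula. ∎

### Supporting Lemmas

**Lemma 1.** *Under (D1), $q(x_S\mid x_{-S})$ depends only on the variables in $S$ and their neighbors, and lies in $[b^{-2|S|},b^{2|S|}]$. Disjoint, mutually nonadjacent sets of variables are independent given all other variables. Under (D2), the derivatives of $q(x_S\mid x_{-S})$ up to order $w+1$ are at most $C$ when $|S|\le2w$.*

*Proof.* Set the coordinates in $S$ to zero one at a time. This writes $q(x)/q(0_S,x_{-S})$ as a product of $|S|$ ratios of single-site conditional densities. Normalizing over $x_S$ gives $q(x_S\mid x_{-S})$. The product involves only $S$ and its neighbors, and it factorizes over nonadjacent parts of $S$.

The same telescoping shows that values at any two points $x_S,x_S'$ have ratio at most $b^{2|S|}$. This gives the bounds. The derivative bounds follow from the product and quotient rules. ∎

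**Lemma 2.** *Let the random vector $z$ have independent blocks $z_u$ with $|z_u|\le1$, and let $0\preceq V\preceq a^2I$. Then $\operatorname{Var}(z^\top Vz)\le18a^2\,\mathbb E[z^\top Vz]$.*

*Proof.* Write $z=\mu+\bar z$, where $\bar z$ is centered with block-diagonal covariance $\Omega\preceq I$. The mean of $z^\top Vz$ is $\mu^\top V\mu+\operatorname{tr}(V\Omega)$. Its random part is the sum of
$$2\mu^\top V\bar z,\qquad\sum_u\bar z_u^\top V_{uu}\bar z_u,\qquad\sum_{u\ne u'}\bar z_u^\top V_{uu'}\bar z_{u'}.$$
The first has variance at most $4a^2\mu^\top V\mu$. The second is a sum of independent terms in $[0,4a^2]$, so its variance is at most $4a^2\operatorname{tr}(V\Omega)$. The third has variance at most $2\operatorname{tr}(V\Omega V\Omega)\le2a^2\operatorname{tr}(V\Omega)$. The variance of the total is at most three times the sum of these bounds. ∎
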